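\documentclass[reqno,12pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]

\def\vr{\upsilon}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}

\begin{document}

\title{Optimal Betting: Beyond the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a constant betting fraction and log-returns with finite variance, the fluctuations of log-wealth are Gaussian. We allow arbitrary non-anticipating strategies, without shorting or leverage, and find all possible limit laws of log-wealth under the centering and scaling of the Kelly strategy. The result covers favorable iid bets and stationary Markov factor models with a spectral gap and L\'evy jumps. The log-returns either have finite, non-degenerate asymptotic variance or a regularly varying right tail of index $\alpha\in(1,2)$. In the first case, the limits are the laws whose likelihood ratio with respect to the Kelly limit is non-increasing. In the second case, all constant fractions in $(0,1)$ have the same stable fluctuations, while a suitable strategy has the optimal growth rate and Gaussian fluctuations of any prescribed positive variance.
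\end{abstract}

\maketitle

\section{Introduction}

A gambler who faces a sequence of favorable bets has to decide how much to stake on each of them. Kelly \cite{Kelly} chose the fraction $f^*$ of current wealth that maximizes the expected log-return. The resulting growth rate $g$ cannot be improved by any non-anticipating strategy; see Breiman \cite{Breiman} and Algoet and Cover \cite{AC}. Since the wealth fluctuates widely around this trend, it is common to bet a smaller fraction and accept slower growth \cite{MZB}.

Hakobyan and Lototsky \cite{HL} measure the fluctuations by a central limit theorem (CLT). For a constant fraction $f$, with wealth $W^f$ and growth rate $g(f)$, they establish
\begin{equation}\label{HL-CLT}
\frac{\ln W^f_t-t\,g(f)}{\sqrt t}\Rightarrow \mathcal N\big(0,\vr(f)\big)
\end{equation}
for iid bets and for a class of continuous semimartingales \cite[Section 2 and Theorem 4.1]{HL}, and they build risk measures from $\vr(f)$. They exclude log-returns of infinite variance and pose the second-order analysis of models with jumps as an open problem. The growth rate in L\'evy models is studied in \cite{LP}. Other comparisons of growth and risk among time-invariant betting rules include \cite{DUL} for variances and \cite{Long} for quantiles.

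For general strategies, the closest result we know is one-sided. The ratio of any wealth process to the Kelly wealth is a supermartingale \cite{AC,KK}, so every limit law lies stochastically below the Kelly limit. In the language of source coding, this is the one-sided CLT of Kontoyiannis \cite{Kont}; limit theorems under non-stationary controls go back to Mandl \cite{Mandl}. The one-sided bound does not say which laws actually occur.

In this paper, we replace \eqref{HL-CLT} with a necessary and sufficient condition that applies to all strategies and allows jumps and infinite variance. Suppose that the Kelly log-wealth, centered by $ng$ with $g>0$ and divided by $c_n$, converges to a stable variable $\Lambda$ of index $\alpha\in(1,2]$, in the sense of Conditions (K1)--(K3) below. Theorem \ref{main} states that some strategy satisfies $(\ln W_n-ng)/c_n\Rightarrow Z$ if and only if
$$
Z\ \text{ is stochastically dominated by }\ t^{1/\alpha}Z+(1-t)^{1/\alpha}\Lambda\quad\text{for all } t\in(0,1),
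$$
where $Z$ and $\Lambda$ are independent. Each such law is obtained by alternating between Kelly betting and not betting, with almost sure growth rate $g$. There are three explicit consequences.
\begin{itemize}
\item For $\alpha=2$, the limits are exactly the laws whose density, divided by the standard normal density, is non-increasing.
\item For $\alpha<2$, a Gaussian limit of every positive variance is possible, and we find the largest mean it can have.
\item With $G$ the distribution function of $\Lambda$, the best lower limit, over all strategies, of the probability that the normalized log-wealth lies in $(x,y]$ is $1-G(x)/G(y)$.
\end{itemize}
Throughout, the model is known to the gambler, and a strategy is a single rule for all times, with no terminal date. In continuous time we assume a stationary Markov factor with a spectral gap. This is narrower than the abstract hypotheses of \cite[Theorem 4.1]{HL}, but it includes the stationary Vasicek, CIR and Heston models treated there, with L\'evy jumps added. For these models we also solve the constant-fraction problem with jumps.

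Section \ref{sec:DT} contains the discrete-time setting and the main theorem. Section \ref{sec:LL} analyzes the limit laws, and Section \ref{sec:CT} treats continuous time.

We write $\Rightarrow$ for convergence in distribution, $F_Y$ for the distribution function of $Y$, and $\varphi$ for the standard normal density. The letter $C$ stands for a constant that can change from line to line. Standard properties of regular variation \cite[Chapter 1]{BGT} are used freely.

\section{Discrete Time}\label{sec:DT}

\subsection{The Standard Model}

For $\alpha\in(1,2]$, let $(\Lambda_t)$ be the L\'evy process with
$$
\bE e^{-\lambda\Lambda_t}=\exp(t\lambda^\alpha/\alpha),\qquad \lambda\ge0,
$$
and put $\Lambda=\Lambda_1$, $G=F_\Lambda$. If $\alpha=2$, this is a standard Brownian motion. If $\alpha<2$, it is a strictly stable process with mean zero and no negative jumps, whose L\'evy measure gives $(y,\infty)$ the mass $(C_\alpha/\alpha)y^{-\alpha}$, where
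$$
C_\alpha=\frac{\alpha-1}{\Gamma(2-\alpha)}.
$$
In both cases $G$ has a bounded density that is positive on $\bR$.

\begin{dfn}
In the {\tt standard model}, the returns $r_1,r_2,\ldots$ are iid copies of a random variable $r\ge-1$ that takes both signs with positive probability, and $\cF_n=\sigma(r_1,\ldots,r_n)$. A {\tt strategy} is a sequence of $\cF_{k-1}$-measurable fractions $f_k\in[0,1]$, with wealth $W_n=\prod_{k\le n}(1+f_kr_k)$. One of the following is assumed:
\begin{itemize}
\item[(F)] $\bE \ln^2(2+r)<\infty$ and $0<\bE r\le\infty$, in which case $\alpha=2$;
\item[(H)] $y\mapsto\bP(\ln(1+r)>y)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.
\end{itemize}
\end{dfn}

Put $g(f)=\bE\ln(1+fr)$ and $\vr(f)=\mathrm{Var}\ln(1+fr)$. The function $g(\cdot)$ is strictly concave and upper semicontinuous on $[0,1]$, and $g'(0+)=\bE r>0$. It therefore has a unique maximizer $f^*\in(0,1]$, and $g=g(f^*)>0$. Let $W^*$ be the corresponding wealth and $\xi=\ln(1+f^*r)$.

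Recall the classical inequality
\begin{equation}\label{KT}
\bE\,\frac{1+fr}{1+f^*r}\le1,\qquad f\in[0,1].
\end{equation}
Indeed, if $Q$ is the ratio in \eqref{KT}, then $\bE[\varepsilon^{-1}\ln(1+\varepsilon(Q-1))]\le0$ by optimality of $f^*$, and Fatou's lemma applies as $\varepsilon\to0+$. The choice $f=0$ gives $\bE e^{-\xi}\le1$, so only the right tail of $\xi$ can be heavy. Choose $c_n>0$ such that
$$
c_n=\sqrt{n\,\vr(f^*)}\ \text{ under (F)},\qquad n\,\bP\big(\ln(1+r)>c_n\big)\to C_\alpha/\alpha\ \text{ under (H)}.
$$

For constant fractions, classical limit theory gives the following.

\begin{prop}\label{const}
Let $f\in(0,1)$ or $f=f^*$. Then $(\ln W^f_n-ng(f))/c_n$ converges in distribution to $\sqrt{\vr(f)/\vr(f^*)}\,\Lambda$ under {\rm(F)}, and to $\Lambda$ under {\rm(H)}.
\end{prop}

\begin{proof}
Under (F), this is the CLT. Under (H), the difference $\ln(1+fr)-\ln(1+r)$ is bounded on $\{r\ge0\}$, so the two variables have equivalent right tails. The left tail of $\ln(1+fr)$ decays at least exponentially. The stable limit theorem \cite[Section XVII.5]{Feller} applies.
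\end{proof}

Under (H), then, a fractional Kelly strategy loses growth and leaves the leading fluctuations unchanged.

\subsection{Beyond the Standard Model}

Let $(\cF_n)$ be a filtration, and consider a family of strategies with adapted wealth processes $W_n\ge0$, $W_0=1$. One of them, the Kelly strategy, has wealth $W^*_n>0$. We use only three properties of this family.

\medskip
{\sc Condition (K1).} For every strategy, $W/W^*$ is a supermartingale. The family contains all {\tt on-off} strategies, that is, those with
$$
\ln W_{n+1}-\ln W_n=e_n\big(\ln W^*_{n+1}-\ln W^*_n\big)
$$
for an adapted sequence $e_n\in\{0,1\}$.

\medskip
{\sc Condition (K2).} There are $g>0$, $\alpha\in(1,2]$, and a positive sequence $c_n$, regularly varying with index $1/\alpha$, such that $S_n=\ln W^*_n-ng$ satisfies
$$
\lim_{n\to\infty}\sup_{m\ge0}\bE\big|G_{m,n}(x)-G(x)\big|=0,\quad x\in\bR,
$$
where $G_{m,n}(x)=\bP(S_{m+n}-S_m\le c_nx\,|\,\cF_m)$.

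\medskip
{\sc Condition (K3).} For some $p>1$ and all $m\ge0$, $n\ge1$,
$$
\bE\max_{k\le n}|S_{m+k}-S_m|^p\le Cc_n^p.
$$

\begin{prop}\label{iid}
The standard model satisfies {\rm(K1)--(K3)}.
\end{prop}

\begin{proof}
Condition (K1) follows from \eqref{KT}, and (K2) from independence and Proposition \ref{const}. Under (F), (K3) with $p=2$ is Doob's inequality. Under (H), fix $p\in(1,\alpha)$. By Karamata's theorem,
$$
n\bE[\xi^2;|\xi|\le c_n]\le Cc_n^2,\qquad n\bE[|\xi|^p;|\xi|>c_n]\le Cc_n^p.
$$
Split the summands of $S_n$ accordingly and center both parts. Use the variance for the first part. For the second, use $\bE|\sum\eta_k|^p\le2\sum\bE|\eta_k|^p$, valid for independent centered $\eta_k$ \cite{vBE}. This gives $\bE|S_n|^p\le Cc_n^p$, and Doob's inequality gives (K3).
\end{proof}

For the rest of this section and in Section \ref{sec:LL}, we assume (K1)--(K3) and write
$$
Z_n=\frac{\ln W_n-ng}{c_n}\in[-\infty,\infty).
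$$
We record some immediate consequences. By (K1) and Markov's inequality,
\begin{equation}\label{markov}
\bP\big(W_n/W^*_n>e^y\,W_m/W^*_m\big)\le e^{-y},\qquad m\le n,\ y>0.
\end{equation}
Taking $m=0$ and using (K3), we get
\begin{equation}\label{Zplus}
\bE (Z_n^+)^p\le C\quad\text{for all $n$ and all strategies.}
\end{equation}
Next, with regular versions of the conditional distributions,
\begin{equation}\label{K2plus}
\lim_{n\to\infty}\sup_m\bE\Big[\sup_x|G_{m,n}(x)-G(x)|+\int_\bR|G_{m,n}(x)-G(x)|\,dx\Big]=0.
\end{equation}
For the supremum, apply (K2) on a finite grid and use monotonicity and the continuity of $G$. For the integral, use dominated convergence, with the tails controlled by (K3) and $\bE|\Lambda|<\infty$. Finally, (K3) and the Borel--Cantelli lemma along $n=2^j$ give $S_n/n\to0$ almost surely.

\subsection{Arbitrary Strategies}

For $t\in(0,1)$ and a bounded Borel function $F$, define
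$$
T_tF(x)=\bE F\left(\frac{x-(1-t)^{1/\alpha}\Lambda}{t^{1/\alpha}}\right).
$$
If $Z$ is independent of $\Lambda$, then
\begin{equation}\label{Tt}
T_tF_Z(x)=\bP\big(t^{1/\alpha}Z+(1-t)^{1/\alpha}\Lambda\le x\big)=\bE\, G\left(\frac{x-t^{1/\alpha}Z}{(1-t)^{1/\alpha}}\right).
\end{equation}
This remains true if $Z$ can be infinite. By stability, $T_sT_t=T_{st}$ and $T_tG=G$.

\begin{dfn}
The class $\cL_\alpha$ consists of the distribution functions $F$ of probability laws on $\bR$ such that $F\ge T_tF$ for every $t\in(0,1)$.
\end{dfn}

Letting $t\to0$ shows that $F\ge G$ for $F\in\cL_\alpha$, which is the one-sided bound mentioned in the introduction.

\begin{thm}\label{main}
Assume {\rm(K1)--(K3)}, and let $F$ be the distribution function of a probability law on $\bR$. The following are equivalent.
\begin{enumerate}
\item[(i)] $Z_n\Rightarrow F$ for some strategy.
\item[(ii)] $F\in\cL_\alpha$.
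\item[(iii)] There is an on-off strategy for which $Z_n\Rightarrow F$ and $n^{-1}\ln W_n\to g$ almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (iii) implies (i). Step 1 shows that (i) implies (ii). Steps 2--5 construct the strategy in (iii). The construction rests on the fact that one period without betting lowers $\ln W_n-ng$ by exactly $g$, so a correction of order $c_n$ takes only $o(n)$ periods. The corrections match quantiles, a device used for a fixed horizon by Dybvig \cite{Dybvig}. Here they are repeated indefinitely, and the difficulty is to keep the errors from accumulating.

\smallskip
\emph{Step 1: necessity.} Take any strategy, fix $x$, and let $m,n\to\infty$ with $m/n\to t\in(0,1)$. By \eqref{markov} with $y=\sqrt{c_n}$, and then by \eqref{K2plus},
\begin{align*}
F_{Z_n}(x)&\ge\bP\big(c_mZ_m+S_n-S_m\le c_nx-\sqrt{c_n}\big)-o(1)\\
&=\bE\, G\left(\frac{c_nx-\sqrt{c_n}-c_mZ_m}{c_{n-m}}\right)-o(1).
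\end{align*}
We have $c_m/c_n\to t^{1/\alpha}$ and $c_{n-m}/c_n\to(1-t)^{1/\alpha}$. Also, $G(a'z+b')\to G(az+b)$ uniformly in $z$ as $(a',b')\to(a,b)$ with $a\ne0$. Hence
\begin{equation}\label{nec}
F_{Z_n}(x)\ge T_tF_{Z_m}(x)-o(1).
\end{equation}
If $Z_n\Rightarrow F$, then \eqref{Tt} and \eqref{nec} give $F\ge T_tF$ at the continuity points of $F$, and so everywhere by right-continuity.

\smallskip
\emph{Step 2: a contraction and a correction.} In Steps 2 and 3, let $H\in\cL_\alpha$ satisfy $H\le kG$ for some constant $k$. For an integrable random variable $Y$, put
$$
\delta_H(Y)=\int_\bR(F_Y-H)^+\,dx,\qquad \kappa(Y)=\max_y\bP(Y=y).
$$
Since $H\ge T_tH$,
\begin{equation}\label{contr}
\int_\bR(T_tF_Y-H)^+dx\le\int_\bR T_t\big[(F_Y-H)^+\big]dx=t^{1/\alpha}\delta_H(Y).
\end{equation}

Suppose that an on-off strategy is defined up to time $n$; then $Z_n$ is integrable. Let $q(u)=\inf\{x:H(x)\ge u\}$ for $0<u\le1$, with $\inf\emptyset=+\infty$, and set
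$$
U=F_{Z_n}(Z_n),\qquad V=\min\big(Z_n,q(U)\big).
$$
We have $u-\kappa(Z_n)\le\bP(U\le u)\le u$ for $u\in[0,1]$. The event $\{V\le x\}$ is the union of $\{Z_n\le x\}$ and $\{U\le H(x)\}$, and one of these two events contains the other. Therefore
\begin{equation}\label{trim}
H-\kappa(Z_n)\le F_V\le\max(F_{Z_n},H),\qquad \delta_H(V)\le\delta_H(Z_n).
\end{equation}
Moreover, $0\le Z_n-V\le Z_n^++q(U)^-$ and $\bP(q(U)\le x)\le kG(x)$. All moments of $\Lambda^-$ are finite, so \eqref{Zplus} and \eqref{trim} give
\begin{equation}\label{Vmom}
\bE(Z_n-V)^p\le C,\qquad \bE|V|\le C+\delta_H(Z_n),
\end{equation}
where $C$ depends on $k$ but not on $n$ or on the strategy.

\smallskip
\emph{Step 3: one block.} Fix $\beta\in(1/\alpha,1)$ and let $\ell_n=\lfloor n^\beta\rfloor$, so that $c_n=o(\ell_n)$ and $c_{\ell_n}=o(c_n)$. Given $t\in(0,1)$, put $n'=\lfloor n/t\rfloor$. For $n$ so large that $\ell_n\le n'-n$, extend the strategy as follows: do not bet for
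$$
N=\min\big(\lfloor c_n(Z_n-V)/g\rfloor,\ \ell_n\big)
$$
periods, and then follow the Kelly strategy until time $n'$. Then
\begin{equation}\label{block}
c_{n'}Z_{n'}=c_nV+(S_{n'}-S_n)+\mathcal E,
\end{equation}
where $\mathcal E=c_n(Z_n-V)-gN-(S_{n+N}-S_n)$.

We claim that for every $\eta>0$ there is $n_0=n_0(H,t,\eta)$ such that, whenever $n\ge n_0$ and $\delta_H(Z_n)\le1$,
\begin{equation}\label{claim}
\bE|\mathcal E|\le\eta c_n,\qquad \delta_H(Z_{n'})\le t^{1/\alpha}\delta_H(Z_n)+\eta,\qquad \kappa(Z_{n'})\le\eta.
\end{equation}
All estimates in the proof of this claim are uniform over on-off strategies with $\delta_H(Z_n)\le1$. By \eqref{Vmom} and (K3),
$$
\bE|\mathcal E|\le g+c_n\bE\big(Z_n-V-g\ell_n/c_n\big)^++Cc_{\ell_n}=o(c_n).
$$
Now divide \eqref{block} by $c_{n'}$ and make three changes on the right side. First, drop $\mathcal E$. Second, replace $S_{n'}-S_n$ with $c_{n'-n}\Lambda$, where $\Lambda$ is independent of $V$. Third, replace the coefficients of $V$ and $\Lambda$ with their limits $t^{1/\alpha}$ and $(1-t)^{1/\alpha}$. Each change moves the distribution function by $o(1)$ in $L_1(\bR)$. For the first and third, this follows from $\int|F_Y-F_{Y'}|\,dx\le\bE|Y-Y'|$ and \eqref{Vmom}. For the second, condition on $\cF_n$ and use \eqref{K2plus}. Thus
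$$
\epsilon:=\int_\bR|F_{Z_{n'}}-T_tF_V|\,dx=o(1).
$$
Together with \eqref{contr} and \eqref{trim}, this gives the second inequality in \eqref{claim}.

By \eqref{Tt}, $T_tF_V$ is Lipschitz with constant $L=(1-t)^{-1/\alpha}\sup G'$. A non-decreasing function with a jump of size $\kappa$ differs from it by at least $\kappa/2$ on one side of the jump, and hence by at least $\kappa^2/(8L)$ in $L_1(\bR)$. So $\kappa(Z_{n'})^2\le8L\epsilon$, and the claim is proved.

\smallskip
\emph{Step 4: the strategy.} Let $F\in\cL_\alpha$. For $k\ge1$, put
$$
H_k=\min(F,kG),\qquad t_k=\frac{k}{k+1},\qquad \eta_k=\frac{1-t_k^{1/\alpha}}{2k+2}.
$$
Each $H_k$ is a distribution function, and $T_tH_k\le\min(T_tF,kT_tG)\le H_k$, so $H_k\in\cL_\alpha$. Also $H_1=G$ and $H_k\uparrow F$. Let $m_k=\max\big(2^k,n_0(H_k,t_k,\eta_k)\big)$.

The strategy runs in stages. Stage $k$ starts at a deterministic time $n\ge m_k$ at which $\delta_{H_k}(Z_n)\le1/k$. By \eqref{K2plus}, we can reach Stage 1 by following the Kelly strategy for long enough. During Stage $k$, repeat the block of Step 3 with $H=H_k$ and $t=t_k$. By \eqref{claim}, the values of $\delta_{H_k}$ at the block endpoints stay at most $1/k$, and their upper limit under indefinite repetition is at most $1/(2k+2)$. After a finite positive number of blocks, we therefore reach a time $n\ge m_{k+1}$ with
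$$
\delta_{H_{k+1}}(Z_n)\le\delta_{H_k}(Z_n)\le\frac1{k+1}.
$$
Stage $k+1$ starts at this time. This defines one on-off strategy for all times.

\smallskip
\emph{Step 5: convergence.} Let $n_1<n_2<\cdots$ be the block endpoints. Let $V_i$ be the variable $V$ at time $n_i$, and let $k(i)\to\infty$ be the stage of the $i$-th block. By \eqref{trim},
$$
F_{V_i}\ge H_{k(i)}-\kappa(Z_{n_i}),\qquad \int_\bR(F_{V_i}-F)^+dx\le\frac1{k(i)},
$$
and $\kappa(Z_{n_i})\to0$ by \eqref{claim}. The first inequality gives $\liminf F_{V_i}(x)\ge F(x)$. The second gives $\limsup F_{V_i}(x)\le F(x+\varepsilon)$ for every $\varepsilon>0$. Hence $V_i\Rightarrow F$.

Since $n_{i+1}/n_i\to1$, we have $c_j/c_{n_i}\to1$ uniformly in $n_i\le j\le n_{i+1}$. By (K3), the maximum $\Delta_i$ of $|S_j-S_{n_i}|$ over these $j$ satisfies $\Delta_i/c_{n_i}\to0$ in probability. Then \eqref{block} and \eqref{claim} show that $Z_{n_{i+1}}-V_i\to0$ in probability, so $Z_{n_i}\Rightarrow F$. Within a block,
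$$
c_{n_i}V_i-2\Delta_i\le c_jZ_j\le c_{n_i}Z_{n_i}+2\Delta_i .
$$
It follows that $Z_j\Rightarrow F$ along all integers.

Finally, bets are skipped only in the deterministic set of periods $I=\bigcup_i(n_i,n_i+\ell_{n_i}]$. In Stage $k$ we have $n_i\ge2^k$ and $n_{i+1}\ge(1+\frac1{2k})n_i$. Therefore
$$
\sum_{j\in I}\frac1j\le\sum_in_i^{\beta-1}\le C\sum_kk\,2^{k(\beta-1)}<\infty .
$$
The variables $\xi_j=\ln(W^*_j/W^*_{j-1})$ are bounded in $L_1$, so $\sum_{j\in I}|\xi_j|/j<\infty$ almost surely. Kronecker's lemma gives $n^{-1}\ln(W_n/W_n^*)\to0$, and so $n^{-1}\ln W_n\to g$ almost surely.
\end{proof}

A centering $b_n=ng+ac_n+o(c_n)$ only translates the class of limits, and by \eqref{Zplus} there are no limits if $(b_n-ng)/c_n\to+\infty$. For substantially lower centerings, the restriction on the limit disappears. The next result applies to $b_n=g(n-n^\beta)$ with $1/\alpha<\beta<1$. It also applies to $b_n=g'n$ with $0<g'<g$, which is the centering in \eqref{HL-CLT} for a fractional Kelly strategy.

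\begin{prop}\label{lower}
Assume {\rm(K1)--(K3)}. Suppose that $b_n$ and $d_n=ng-b_n$ are non-decreasing and that, for every $t\in(0,1)$,
$$
(b_n-b_{\lfloor tn\rfloor})/c_n\to\infty,\qquad (d_n-d_{\lfloor tn\rfloor})/c_n\to\infty .
$$
Then every probability law on $\bR$ is the limit of $(\ln W_n-b_n)/c_n$ for some on-off strategy.
\end{prop}

\begin{proof}
The $\sigma$-algebra $\cF_\infty=\sigma(\bigcup_n\cF_n)$ has no atoms, because $S_n/c_n$ has a continuous limit law. It therefore carries a random variable $\zeta$ with the given law, and $\zeta_k=\tan\bE[\arctan\zeta\,|\,\cF_k]\to\zeta$ almost surely. Put $c_0=0$, and let $e_k=1$ exactly when $\ln W_k<b_k+\zeta_kc_k$. Considering the last $k<n$ with $e_k=1$, and the last with $e_k=0$, we get
\begin{align*}
\ln W_n-b_n&\le\max\Big(-b_n,\ \max_{k<n}\big[\zeta_kc_k-(b_n-b_k)+g+S_{k+1}-S_k\big]\Big),\\
\ln W_n-b_n&\ge\min\Big(d_n+S_n,\ \min_{k<n}\big[\zeta_kc_k+(d_n-d_k)-g+S_n-S_{k+1}\big]\Big).
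\end{align*}
The first entries cover the cases in which there is no such $k$.

Divide by $c_n$ and fix $t\in(0,1)$. The variables $\max_{k\le n}(|\zeta_k|c_k+|S_k|)/c_n$ are tight. So the first entries and the terms with $k\le tn$ tend in probability, uniformly in $k$, to $-\infty$ in the upper bound and to $+\infty$ in the lower bound. For $k>tn$, discard the non-negative quantities $b_n-b_k$ and $d_n-d_k$. By (K3), the largest distance between the remaining terms and $\zeta$ tends to zero in probability as $n\to\infty$ and then $t\to1$. Hence $(\ln W_n-b_n)/c_n\to\zeta$ in probability.
\end{proof}

\section{The Limit Laws}\label{sec:LL}

We now turn the definition of $\cL_\alpha$ into a condition that can be checked. For a bounded function $u$ with a bounded continuous derivative, put
$$
\cD_2u=u',\qquad \cD_\alpha u(z)=C_\alpha\int_0^\infty\frac{u(z+y)-u(z)}{y^\alpha}\,dy,\quad1<\alpha<2.
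$$
The identity $\bE\cD_\alpha u(\Lambda)=\bE[\Lambda u(\Lambda)]$ is the basis of Stein's method for normal and stable laws. We use its interpretation through generators \cite{Barbour,Xu} to show that $\cL_\alpha$ is described by the corresponding inequality.

\begin{thm}\label{stein}
Let $Z$ be a real random variable. Then $F_Z\in\cL_\alpha$ if and only if
\begin{equation}\label{SI}
\bE\,\cD_\alpha u(Z)\ge\bE\big[Zu(Z)\big]
\end{equation}
for every smooth compactly supported function $u\ge0$.
\end{thm}

\begin{proof}
Let $P_s\psi(z)=\bE\psi\big(e^{-s/\alpha}z+(1-e^{-s})^{1/\alpha}\Lambda\big)$. This is the transition semigroup of the equation $dX_s=-\alpha^{-1}X_s\,ds+d\Lambda_s$. By \eqref{Tt}, $F_Z\in\cL_\alpha$ if and only if
\begin{equation}\label{Ps}
\bE P_s\psi(Z)\ge\bE\psi(Z),\qquad s>0,
\end{equation}
for all $\psi$ whose derivative is smooth, non-negative and compactly supported.

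Let $\mathcal C$ be the set of twice continuously differentiable $\psi$ for which $\psi$, $\psi'$, $\psi''$ and $z\psi'(z)$ are bounded. Since $\bE|\Lambda|<\infty$, each $P_s$ maps $\mathcal C$ into itself; it also preserves monotonicity. For $\psi\in\mathcal C$, the function
$$
\mathcal A\psi(z)=\alpha^{-1}\big(\cD_\alpha\psi'(z)-z\psi'(z)\big)
$$
is bounded and continuous, and It\^o's formula gives $P_h\psi-\psi=\int_0^hP_s\mathcal A\psi\,ds$. Thus $(P_h\psi-\psi)/h\to\mathcal A\psi$ boundedly and pointwise as $h\to0+$, and \eqref{Ps} implies \eqref{SI}.

Conversely, assume \eqref{SI}, and let $\psi\in\mathcal C$ be non-decreasing. Apply \eqref{SI} to mollifications of $\psi'(z)\chi(z/R)$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near the origin. Removing the mollification and letting $R\to\infty$ gives $\bE\mathcal A\psi(Z)\ge0$ by bounded convergence. The continuous function $s\mapsto\bE P_s\psi(Z)$ then has right derivative $\bE\mathcal AP_s\psi(Z)\ge0$, and \eqref{Ps} follows.
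\end{proof}

\begin{cor}\label{gauss2}
A law belongs to $\cL_2$ if and only if it has a density $h\varphi$ with $h$ non-increasing.
\end{cor}

\begin{proof}
Since $u'-zu=(u\varphi)'/\varphi$, inequality \eqref{SI} says that the measure $dF_Z/\varphi$ has a non-positive derivative in the sense of distributions.
\end{proof}

In particular, $\mathcal N(m,\sigma^2)$ belongs to $\cL_2$ exactly when $\sigma=1$ and $m\le0$. For $\alpha<2$, the answer is different.

\begin{cor}\label{gaussalpha}
Assume {\rm(K1)--(K3)} with $1<\alpha<2$, and let $\sigma>0$. The number
$$
M_\alpha(\sigma)=\sup_{z\in\bR}\left(\sigma z+\sigma^{1-\alpha}C_\alpha\int_0^\infty\frac{1-e^{zy-y^2/2}}{y^\alpha}\,dy\right)
$$
is positive and finite. A strategy with $Z_n\Rightarrow\mathcal N(m,\sigma^2)$ exists if and only if $m\le-M_\alpha(\sigma)$.
\end{cor}

\begin{proof}
Write $\Psi(z)=C_\alpha\int_0^\infty(1-e^{zy-y^2/2})y^{-\alpha}dy$. Let $\rho$ be the density of $\mathcal N(m,\sigma^2)$, and put $x=m+\sigma z$. By Fubini's theorem,
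\begin{align*}
\int_\bR\rho\,\cD_\alpha u\,dx&=\int_\bR u(x)\,C_\alpha\int_0^\infty\frac{\rho(x-y)-\rho(x)}{y^\alpha}\,dy\,dx\\
&=-\sigma^{1-\alpha}\int_\bR u(x)\rho(x)\Psi(z)\,dx.
\end{align*}
So \eqref{SI} holds if and only if $m+\sigma z+\sigma^{1-\alpha}\Psi(z)\le0$ for all $z$. Theorems \ref{main} and \ref{stein} give the criterion.

Positivity follows from $\Psi(0)>0$. For $z\le0$, the inequality $1-ab\le(1-a)+(1-b)$, $a,b\in[0,1]$, gives $\Psi(z)\le|z|^{\alpha-1}+\Psi(0)$. For $z\ge0$, keeping only $y\in[1,2]$ in the integral for $\Psi(0)-\Psi(z)$ gives $\Psi(z)\le\Psi(0)-c(e^z-1)$ with $c>0$. Since $\alpha-1<1$, the supremum is finite.
\end{proof}

The next proposition uses the absence of negative jumps of $(\Lambda_t)$, through the usual first-passage argument for one-sided processes; cf.\ \cite[Chapter VII]{Bertoin}.

\begin{prop}\label{ratio}
Let $F:\bR\to[0,1]$ be non-decreasing and right-continuous, with $F\ge T_tF$ for all $t\in(0,1)$. Then $F/G$ is non-increasing and $F$ is continuous. If $F\in\cL_\alpha$ and $F\ne G$, then $F>G$ everywhere.
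\end{prop}

\begin{proof}
Assume first that $F$ is continuous. Fix $x<y$ and let
$$
X_s=\frac{x-\Lambda_s}{(1-s)^{1/\alpha}},\qquad0\le s<1.
$$
For $s<s'$, the conditional expectation of $F(X_{s'})$ given the past up to time $s$ is $T_{(1-s')/(1-s)}F(X_s)$. Hence $F(X_s)$ is a bounded right-continuous supermartingale, and $G(X_s)$ is a martingale.

Let $A$ be the event that $X$ reaches $[y,\infty)$. Since $X$ has no upward jumps, it enters this set at the point $y$. Since $\Lambda_{1-}\ne x$ almost surely, $X_s\to-\infty$ as $s\to1$ off $A$. Optional stopping gives $G(x)=G(y)\bP(A)$ and $F(x)\ge F(y)\bP(A)$. So $F/G$ is non-increasing.

For general $F$, apply this to $T_sF$, which is continuous and satisfies $T_tT_sF=T_sT_tF\le T_sF$. As $s\to1$, $T_sF\to F$ at the continuity points of $F$. By right-continuity, $F/G$ is non-increasing on $\bR$, and so $F$ cannot jump.

Finally, let $F\in\cL_\alpha$ and $F(x)=G(x)$ for some $x$. Then $T_t(F-G)(x)\le0$. As $F-G$ is continuous and non-negative and $G'>0$, we get $F=G$.
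\end{proof}

The probability that log-wealth lies in a given corridor is a measure of predictability that makes sense with or without a variance. It can be optimized exactly, even over strategies that have no limit law.

\begin{thm}\label{corridor}
Assume {\rm(K1)--(K3)}. For all real $x<y$,
$$
\max_{\text{\rm strategies}}\ \liminf_{n\to\infty}\ \bP(x<Z_n\le y)=1-\frac{G(x)}{G(y)}.
$$
The maximum is attained by an on-off strategy for which $Z_n$ converges to the law of $\Lambda$ conditioned on $\Lambda\le y$.
\end{thm}

\begin{proof}
The conditioned law has distribution function $\min(G/G(y),1)$. It belongs to $\cL_\alpha$ because $T_tG=G$ and $T_t1=1$. Theorem \ref{main} provides a strategy with the stated value.

Given any strategy, consider the probability measures
$$
\nu_R=\frac1R\int_0^R\bP\big(Z_{\lfloor e^s\rfloor}\in\cdot\,\big)\,ds
$$
on the compact space $[-\infty,\infty]$. Let $\nu$ be a limit point as $R\to\infty$, and put $F(z)=\nu([-\infty,z])$. Average \eqref{nec} over $s\in[\ln(1/t),R]$, with $n=\lfloor e^s\rfloor$ and $m=\lfloor te^s\rfloor$. Shifting $s$ by $\ln t$ changes the averages by $O(1/R)$. The set $[-\infty,z]$ is closed, and the last integrand in \eqref{Tt} is continuous on $[-\infty,\infty]$. Passing to the limit therefore gives $F\ge T_tF$. By Proposition \ref{ratio}, $\nu$ has no atoms in $\bR$, and
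$$
\liminf_{n\to\infty}\bP(x<Z_n\le y)\le F(y)-F(x)\le F(y)\left(1-\frac{G(x)}{G(y)}\right).
$$
It remains to use $F(y)\le1$.
\end{proof}

For the Kelly strategy, the limiting probability is $G(y)-G(x)$, so the best improvement is by the factor $1/G(y)$. For corridors with upper edge $y=0$, this factor equals $\alpha$, since $G(0)=1/\alpha$ \cite[Chapter VIII]{Bertoin}. There is a price: by Proposition \ref{ratio}, every limit law other than $G$ has all its quantiles strictly below those of $G$.

\begin{exm}
Let $\bP(r=1)=3/4$ and $\bP(r=-1)=1/4$. Then $f^*=1/2$, $c_n=\frac14\sqrt{3n}\,\ln3$, and $\Lambda$ is standard normal. Some strategy has $Z_n\Rightarrow-|\Lambda|$. No strategy has $Z_n\Rightarrow\min(\Lambda,0)$, although this law satisfies the one-sided bound $F\ge G$.
\end{exm}

\begin{exm}
Let $\bP(r=-1)=1/2$ and $\bP(\ln(1+r)>y)=\frac12y^{-3/2}$ for $y\ge1$. Then $\alpha=3/2$ and $c_n=(3\sqrt\pi\,n/2)^{2/3}$. All constant fractions $f\in(0,1)$ have the same limit law, which has infinite variance. By Corollary \ref{gaussalpha} and Theorem \ref{main}, for each $\sigma>0$ there is a strategy with almost sure growth rate $g$ such that
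$$
\frac{\ln W_n-ng}{c_n}\Rightarrow\mathcal N\big(-M_{3/2}(\sigma),\sigma^2\big).
$$
\end{exm}

\section{Continuous Time Compounding}\label{sec:CT}

On a stochastic basis satisfying the usual conditions, consider the return process
$$
R_t=\int_0^tr(Y_s)\,ds+\int_0^t\sqrt{v(Y_s)}\,dB_s+J_t .
$$
Here $B$ is a standard $(\cF_t)$-Brownian motion, $Y$ is a continuous adapted process in $\bR^d$, and $r$ and $v\ge0$ are Borel functions. The jump part is
$$
J_t=\int_0^t\!\!\int_{x\le1}x\,\widetilde N(ds,dx)+\int_0^t\!\!\int_{x>1}x\,N(ds,dx),
$$
where $N$ is an $(\cF_t)$-Poisson random measure, independent of $(Y,B)$, with intensity $ds\,\Pi(dx)$ on $(0,\infty)\times((-1,\infty)\setminus\{0\})$, and $\widetilde N$ is the compensated measure. A strategy is a predictable process $f_t\in[0,1]$. Its wealth solves $dW_t=f_tW_{t-}dR_t$, $W_0=1$.

\medskip
{\sc Condition (M).} The process $Y$ is stationary and $\bE[r^2(Y_0)+v^2(Y_0)]<\infty$. The conditional law of $(Y_{s+t},B_{s+t}-B_s,J_{s+t}-J_s)_{t\ge0}$ given $\cF_s$ is a function of $Y_s$ that does not depend on $s$. There are $C,\lambda>0$ such that, for all Borel $h$ with $h(Y_0)\in L_2$,
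\begin{equation}\label{gap}
\big\|\bE[h(Y_t)|\cF_0]-\bE h(Y_0)\big\|_{2}\le Ce^{-\lambda t}\|h(Y_0)\|_{2}.
\end{equation}

\medskip
{\sc Condition (J).} We have $\int_{x\le1}\ln^2(1+x)\,\Pi(dx)<\infty$, and one of the following holds:
\begin{itemize}
\item[(JF)] $\int_{x>1}\ln^2x\;\Pi(dx)<\infty$;
\item[(JH)] $y\mapsto\Pi((e^y,\infty))$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.
\end{itemize}
Under (JH), choose $c_t>0$ so that $t\,\Pi((e^{c_t},\infty))\to C_\alpha/\alpha$.

\medskip
The local growth rate is
$$
\gamma(y,f)=fr(y)-\frac{f^2v(y)}2+\int\big(\ln(1+fx)-fx\mathbf 1_{x\le1}\big)\,\Pi(dx).
$$
For $f\in[0,1]$ we have $|\ln(1+fx)|\le|\ln(1+x)|$, and $0\le fx-\ln(1+fx)\le\ln^2(1+x)$ when $x\le1$. So $\gamma$ is continuous and concave in $f$, and $|\gamma|\le|r|+v+C$.

For a Borel function $f:\bR^d\to[0,1]$, let $W^f$ be the wealth of the strategy $f(Y_t)$, and put $g(f)=\bE\gamma(Y_0,f(Y_0))$. The Kelly strategy corresponds to the smallest maximizer $f^*(y)$ of $\gamma(y,\cdot)$ on $[0,1]$. It depends on the state, and its growth rate $g=g(f^*)$ can exceed that of every constant fraction.

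\begin{thm}\label{CT}
Assume {\rm(M)} and {\rm(J)}.

{\rm(a)} Let $f:\bR^d\to[0,1]$ be Borel; under {\rm(JH)}, assume also that $\bE\ln^2f(Y_0)<\infty$. This includes every constant $f\in(0,1]$. Then $t^{-1}\ln W^f_t\to g(f)$ almost surely, and
\begin{align*}
\frac{\ln W^f_t-tg(f)}{\sqrt t}&\Rightarrow\mathcal N\big(0,\vr(f)\big)&&\text{under {\rm(JF)}},\\
\frac{\ln W^f_t-tg(f)}{c_t}&\Rightarrow\Lambda&&\text{under {\rm(JH)}},
\end{align*}
where $\vr(f)=\lim_nn^{-1}\mathrm{Var}\ln W^f_n$.

{\rm(b)} Under {\rm(JF)}, assume that $g>0$ and $\vr(f^*)>0$, and put $\alpha=2$, $c_t=\sqrt{t\,\vr(f^*)}$. Under {\rm(JH)}, no further assumption is needed. Then {\rm(K1)--(K3)} hold at integer times. The limit laws on $\bR$ of $(\ln W_t-tg)/c_t$ as $t\to\infty$, over all strategies, are exactly the members of $\cL_\alpha$.
\end{thm}

\begin{proof}
(a) Put $\bar\gamma(y)=\gamma(y,f(y))-g(f)$, $f_s=f(Y_s)$, and $S^f_t=\ln W^f_t-tg(f)$. By It\^o's formula,
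\begin{equation}\label{ito}
S^f_t=\int_0^t\bar\gamma(Y_s)\,ds+\int_0^tf_s\sqrt{v(Y_s)}\,dB_s+\int_0^t\!\!\int\ln(1+f_sx)\,\widetilde N(ds,dx).
\end{equation}
The variables $\sup_{0\le s\le1}|S^f_{n+s}-S^f_n|$ are identically distributed and integrable, so it is enough to consider integer times. We prove the estimates in (K2) and (K3) for $S^f$. By (M), we may take $m=0$. As in Section \ref{sec:DT}, the estimate in (K3) implies the almost sure limit.

By \eqref{gap}, $h(y)=\int_0^\infty\bE[\bar\gamma(Y_s)|Y_0=y]\,ds$ is square integrable with respect to the law of $Y_0$. The process
$$
\int_0^n\bar\gamma(Y_s)\,ds+h(Y_n)-h(Y_0)
$$
is a square-integrable martingale with stationary increments. Also, $\bE\max_{k\le n}h^2(Y_k)\le Cn$.

Under (JF), it follows that $M_n=S^f_n+h(Y_n)-h(Y_0)$ is a square-integrable martingale with stationary increments. Hence $\vr(f)=\bE M_1^2$, and $\bE\max_{k\le n}|S^f_k|^2\le Cn$ by Doob's inequality. If $\vr(f)=0$, then $M=0$ and the CLT is trivial, so let $\vr(f)>0$. By (M),
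$$
\bE[(M_{k+1}-M_k)^2|\cF_k]=w(Y_k)
$$
for an integrable function $w$. We have $n^{-1}\sum_{k<n}w(Y_k)\to\vr(f)$ in $L_1$, by \eqref{gap} for bounded $w$ and by truncation in general. Stationarity gives the Lindeberg condition.

These two conditions, and the martingale property, persist under $\bP(\,\cdot\,|A_n)$ whenever $A_n\in\cF_0$ and $\inf_n\bP(A_n)>0$. The martingale CLT \cite[Corollary 3.1]{HH}, applied along subsequences, thus gives
$$
\bP\big(A_n\cap\{S^f_n\le x\sqrt{n\vr(f)}\}\big)-\bP(A_n)G(x)\to0
$$
for arbitrary $A_n\in\cF_0$, with $G$ standard normal. Take for $A_n$ the event on which the conditional probability given $\cF_0$ exceeds $G(x)$, and then its complement. This proves the estimate in (K2).

Under (JH), let $L_t=\int_0^t\int_{x>1}\ln x\,\widetilde N(ds,dx)$. For $x>1$,
$$
\ln f_s\le\ln(1+f_sx)-\ln x\le\ln2 .
$$
So the jump integral in \eqref{ito}, minus $L$, is a square-integrable martingale with stationary increments, and
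$$
\bE\max_{k\le n}|S^f_k-L_k|^2\le Cn=o(c_n^2).
$$
The process $L$ is a centered compound Poisson process independent of $\cF_0$. The variable $L_1$ is bounded below, and $\bP(L_1>y)\sim\Pi((e^y,\infty))$ by regular variation. The proofs of Propositions \ref{const} and \ref{iid} give the estimates in (K2) and (K3) for $L$. Since $G$ is continuous, they carry over to $S^f$.

(b) We use the following result of Karatzas and Kardaras \cite[Lemma 2.5 and formula (2.2) of the arXiv version]{KK}: $W/W^*$ is a supermartingale for every strategy $f_t$ provided that the relative rate of return
$$
(f_t-f^*_t)\left(r(Y_t)-f^*_tv(Y_t)+\int\Big(\frac{x}{1+f^*_tx}-x\mathbf 1_{x\le1}\Big)\Pi(dx)\right)
$$
is always non-positive, where $f_t^*=f^*(Y_t)$. This expression is the directional derivative of $\gamma(Y_t,\cdot)$ at its maximizer, so it is non-positive. On-off strategies are predictable with values in $[0,1]$. Thus (K1) holds.

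Under (JF), part (a) gives (K2) and (K3). Under (JH), we have $\int_{x>1}x\,\Pi(dx)=\infty$, so $\partial_f\gamma(y,0+)=+\infty$. Hence $f^*>0$ everywhere and $g>0$. If $f=f^*(y)\le1/2$, the equation $\partial_f\gamma(y,f)=0$ gives
$$
\frac{\Pi((1/f,\infty))}{2f}\le\int_{x>1}\frac{x}{1+fx}\,\Pi(dx)\le|r(y)|+v(y)+C.
$$
By (JH), the left side is at least $cf^{-1/2}$ for some $c>0$. Therefore $\bE\ln^2f^*(Y_0)<\infty$, and part (a) again gives (K2) and (K3).

Theorem \ref{main} now identifies the limits along the integers. For an on-off strategy, $|\ln W_t-\ln W_{\lfloor t\rfloor}|$ is bounded in $L_1$, so the convergence holds along real $t$ as well.
\end{proof}

Under (JF), conditioning on $(Y,B)$ in \eqref{ito} gives $\vr(f)\ge\bE\int\ln^2(1+f(Y_0)x)\,\Pi(dx)$. So the assumption $\vr(f^*)>0$ is automatic when $g>0$ and $\Pi\ne0$.

\begin{exm}
If $r$ and $v=\sigma^2$ are constant, then $R$ is a L\'evy process and (M) is trivial. For constant $f$ under (JF),
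$$
\vr(f)=f^2\sigma^2+\int\ln^2(1+fx)\,\Pi(dx).
$$
Unless $R$ is deterministic, this is strictly increasing in $f$, as in the discrete-time result \cite[Proposition 2.1]{HL}. Under (JH), the limit law does not depend on $f\in(0,1]$.
\end{exm}

\begin{exm}
Let $Y$ be a stationary Vasicek or CIR process, driven by a Brownian motion that has correlation $\bar\rho$ with $B$. Take $r(y)=y$ with constant $v$ or, in the CIR case, $v(y)=y$ with constant $r$. The semigroup of $Y$ is diagonalized by the Hermite or Laguerre polynomials, and \eqref{gap} holds with $\lambda$ equal to the rate of mean reversion. So (M) holds, and any jumps satisfying (J) can be added.

For instance, let $dY_t=a(\mu-Y_t)dt+b\,d\bar B_t$, $r(y)=y$ and $v=\sigma^2$. For constant $f$ under (JF), independence of the jumps gives
$$
\vr(f)=f^2\left(\sigma^2+\frac{b^2}{a^2}+\frac{2\bar\rho\sigma b}{a}\right)+\int\ln^2(1+fx)\,\Pi(dx),
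$$
where the first term is the variance computed in \cite[Example 4.3]{HL}.
\end{exm}

\section{Conclusions and Further Directions}

Under (K1)--(K3), the second-order limits available at the Kelly centering and scale depend on the market only through the index $\alpha$, and all of them are reached by choosing when to bet. When $\alpha=2$, a Gaussian limit must have the Kelly variance. When $\alpha<2$, it can have any positive variance, at an explicit cost of order $c_n$ in log-wealth.

Our construction uses a finite positive growth rate, which makes corrections of order $c_n$ fast. It does not cover tails of index $\alpha\le1$. For $\alpha<1$ the growth rate is infinite, and the answer may depend on how quickly wealth can be lost. Two other questions remain: to describe the extreme points of the convex set $\cL_\alpha$ for $\alpha<2$, and to classify the limits of the whole rescaled path of log-wealth.

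\end{document}
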